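\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathsf{k}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Near-Linear Lower Bounds for Metric Dimension Reduction at Every Constant Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Linear Lower Bounds for Metric Dimension Reduction}
\institute{}
\maketitle

\begin{abstract}
The Johnson--Lindenstrauss Lemma places $n$ Euclidean points in $O(\log n)$ dimensions with small distortion. We show that in other norms almost none of this saving need survive, however large the constant distortion. We construct (a) a {\em uniformly convex} Banach space of type 2 in which, for {\em every} fixed distortion, some $n$-point sets require a subspace of dimension $n^{1-o(1)}$, even under nonlinear and data-dependent maps. For any given $\epsilon>0$, the space can be chosen so that this persists up to distortion $(\log n)^{1/2-\epsilon}$. The strongest lower bound previously known in any Banach space at large distortion $\alpha$ was $n^{\Omega(1/\alpha)}$, and no polynomial bound was known in a uniformly convex space. We also give (b) a {\em renorming of Hilbert space} in which a constant-factor change of the distortion moves the required dimension from $O(\log n)$ to $n^{1-o(1)}$. In the other direction, we note (c) an upper bound $O(ne^{-\Omega(\alpha)}+\log n)$ that holds in all infinite-dimensional Banach spaces. The lower bounds rest on a doubly exponential family of random norms, none of which can be simulated by all the others together.
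\end{abstract}

\section{Introduction}

\subsection{Background: Dimension Reduction in Normed Spaces}

A map $f$ between subsets of normed spaces has {\em distortion} at most $\alpha$ if, after rescaling $f$,
\begin{align}\label{eq:distortion}
\|x-y\|\le\|f(x)-f(y)\|\le\alpha\,\|x-y\|\qquad\text{for all }x,y .
\end{align}
Johnson and Lindenstrauss~\cite{JL} proved that any $n$ points of a Hilbert space can be mapped with distortion $1+\epsilon$ into a subspace of dimension $O(\epsilon^{-2}\log n)$. The Euclidean problem is now understood in great detail. The optimal dimension is known~\cite{LarsenNelson,Jain}, and the map can be a sparse random matrix~\cite{KaneNelson}. The effect of the data on the sparsity has been determined~\cite{FKL,Jagadeesan}, with explicit numerical guarantees due to Skorski, Temperoni and Theobald~\cite{STT}.

The same question for other norms also goes back to~\cite{JL}. Following Naor's survey~\cite{Naor}, the {\em dimension reduction modulus} of a Banach space $X$ is the least integer $k=\kk_n^\alpha(X)$ such that every $n$-point subset of $X$ embeds with distortion at most $\alpha$ into some $k$-dimensional linear subspace of $X$. The subspace and the embedding may both depend on the points, and the embedding need not be linear. A lower bound on $\kk_n^\alpha(X)$ therefore limits every method, whether sparse or dense, oblivious or not. The affine span of the points gives the trivial bound
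\[
\kk_n^\alpha(X)\le n-1 .
\]

\subsection{Motivation: Does Enough Distortion Always Buy a Small Dimension?}

Logarithmic dimension is impossible in general. The modulus is at least $n^{c/\alpha}$ for $\ell_\infty$~\cite{Matousek}, and at least $n^{c/\alpha^2}$ for $\ell_1$~\cite{BC,LeeNaor} and for the nuclear norm~\cite{NPS}. In each case, however, the exponent tends to zero as the distortion grows. For $\ell_\infty$, which contains every finite metric space, this decay is real~\cite{Matousek}. Moreover, all three spaces contain $\ell_1$, whereas the uniformly convex spaces $L_p$, $1<p<\infty$, were recently shown to admit dimension $n^{o(1)}$~\cite{OpenAI}.

These results leave room for two general principles.
\begin{enumerate}
\item In every Banach space, a large enough constant distortion allows a polynomial saving, say dimension $n^{0.99}$.
\item In every uniformly convex space, constant distortion allows dimension $n^{o(1)}$.
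\end{enumerate}
We disprove both with a single space.

\subsection{Contributions}

\subsubsection{A Near-Linear Lower Bound at Every Distortion}
For each $\beta>2$ we construct a uniformly convex space $X$ of type 2 such that, for all $n\ge3$ and all $\alpha\ge1$,
\begin{align}\label{eq:main}
\kk_n^\alpha(X)\ge n\cdot\exp\left(-C\alpha^{\beta}-C(\log\log n)^{C}\right)
\end{align}
(Theorem~\ref{thm:main}). The worst-case exponent of dimension reduction is thus exactly $1$ at every constant distortion. The hard sets are very sparse: for constant $\alpha$ they consist of integer vectors with $(\log\log n)^{O(1)}$ non-zero entries.

\subsubsection{A Threshold for Nearly Euclidean Norms}
If a norm is within a factor $D$ of a Hilbert norm, the Johnson--Lindenstrauss Lemma gives logarithmic dimension at distortion $2D$. We show that, for some such norms, distortion $D/C$ already requires dimension $n^{1-o(1)}$ (Theorem~\ref{thm:renorm}).

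\subsubsection{A Universal Upper Bound}
The loss in \eqref{eq:main} has to grow at least exponentially with $\alpha$, whatever the space (Theorem~\ref{thm:upper}). This complement is an adaptation of an argument of Charikar, Makarychev and Makarychev~\cite{CMM}.

\subsubsection{Techniques}
The space is an $\ell_2$-sum of finite-dimensional {\em blocks}, and the hard set places one small grid in each of many blocks. We show that the image of each grid must have a noticeable component in its own block. A trace computation then turns the number of grids into a bound on the dimension.

\paragraph{Sampled type inequalities.}
Each block is built from a random sample of sign vectors. The type 2 inequality, averaged over this sample only, fails badly in that block and holds in every other block. This remains possible with doubly exponentially many blocks of each dimension.

\paragraph{Control of larger blocks.}
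A block of much larger dimension could contain all the smaller ones, which would defeat the argument. We prevent this with a norm that sees only the largest few measurements of a restricted isometry. Its small subspaces look like subspaces of $\ell_2\oplus\ell_p$.

\paragraph{Linearization on small grids.}
A violation of the sampled inequality passes from a nonlinear map to a linear one using only $d^{O(d)}$ points in dimension $d$. This cost is negligible compared with the number of blocks.

\subsection{Related Work}

\subsubsection{Lower Bounds for Dimension Reduction}
The closest results are the polynomial bounds for $\ell_\infty$, $\ell_1$ and the nuclear norm quoted above; see~\cite{Naor} for a survey. In $\ell_1$, distortion $1+\epsilon$ requires $n^{1-O(1/\log(1/\epsilon))}$ coordinates~\cite{ACNN,Regev}, which is near-linear only as $\epsilon\to0$. Among uniformly convex spaces, Naor and Ren~\cite{NaorRen} ruled out the logarithmic bound in $\ell_p$ for $p>2$. Johnson and Naor~\cite{JohnsonNaor} showed that logarithmic reduction by {\em linear} maps forces a space to be very close to Euclidean.

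\subsubsection{Random Normed Spaces}
Separating random norms by a union bound over a net of operators is Gluskin's method~\cite{Gluskin}. Pisier~\cite{Pisier} showed that there are doubly exponentially many pairwise distant norms in a given dimension. Pairwise distance does not suffice here, since each block has to be separated from the sum of all the others, in all dimensions. Lemma~\ref{lem:sampling} is a simple case of the empirical method~\cite{Schechtman}.

\subsubsection{Linearization}
Smoothing a map on a net and then differentiating it is the idea behind Bourgain's discretization theorem~\cite{BourgainDisc}; see also~\cite{GNS}. We need only an averaged lower bound on the derivative, so a grid of polynomial side length is enough.

\section{Near-Linear Bounds on the Embedding Dimension}

We first describe the space, then state the tools and the main results. All proofs are in the Appendix.

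\subsection{Preliminaries \& Notation}

Spaces are real, logarithms are natural, and $\|\cdot\|_p$ is the $\ell_p$ norm. We write $e_1,e_2,\ldots$ for the coordinate vectors and $\varepsilon=(\varepsilon_a)$ for a vector of independent uniform signs. A space has {\em type 2} with constant $\tau$ if $\E\|\sum_a\varepsilon_ay_a\|^2\le\tau^2\sum_a\|y_a\|^2$ for all finite sequences $(y_a)$. It has {\em cotype} $q$ if $\sum_a\|y_a\|^q\le C\,\E\|\sum_a\varepsilon_ay_a\|^q$ for some constant $C$. For a matrix $\Phi$, the submatrix with rows in a set $S$ is $\Phi_S$.

We use Hoeffding's inequality and the following standard facts. The unit ball or sphere of an $m$-dimensional normed space has a $\delta$-net of size at most $(1+2/\delta)^m$. If $\|u\|_2\le1$ and $p\ge2$, then
\begin{align}\label{eq:khintchine}
\left(\E|\langle u,\varepsilon\rangle|^p\right)^{1/p}\le\sqrt p,
\qquad
\E\exp\left(\langle u,\varepsilon\rangle^2/4\right)\le\sqrt2 .
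\end{align}

\subsection{Construction of the Space}\label{sec:construction}

Fix $p>2$ and put $\gamma=\frac12-\frac1p$. Fix also $\eta\in(0,\gamma)$ and a cap $\rho\in[1,\infty]$. For integers $d\ge d_0$ define
\begin{align*}
N_d&=\lfloor\exp(d^\eta)\rfloor, & s_d&=\lceil d^{1-\eta}\rceil,\\
K_d&=\lfloor\exp(\exp(d^{\eta^2}/2))\rfloor, & R_d&=\min\{\rho,\,d^{\gamma-\eta}\}.
\end{align*}
Here $d_0\ge16$ is a large constant depending only on $p$ and $\eta$; in particular $s_d\le d\le N_d$. Since $\gamma<\frac12$, we have $1\le R_d\le\sqrt d$ and
\begin{align}\label{eq:parameters}
R_d\,s_d^{1/p-1/2}\le d^{-\eta(1-\gamma)}\le d^{-\eta/2}.
\end{align}

\smallskip
\noindent\fbox{\parbox{0.97\linewidth}{
\begin{itemize}
\item[(1)] For each $d\ge d_0$ take $K_d$ copies of $\R^d$, the {\em blocks of level $d$}.
\item[(2)] Independently for each block $E$ of level $d$, draw $\varphi_1,\ldots,\varphi_{N_d}\in\{\pm1\}^d$ and let $\Phi$ be the matrix with rows $\varphi_j/\sqrt d$. The draw is uniform, conditioned on
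\begin{align}\label{eq:rip}
\|\Phi_Sx\|_2\le8\,\|x\|_2\quad\text{for all }x\in\R^d\text{ and }|S|=s_d .
\end{align}
\item[(3)] Give this block the norm
\[
\|x\|_E=\max\Big\{\|x\|_2,\ R_d\max_{|S|=s_d}\|\Phi_Sx\|_p\Big\}.
\]
\item[(4)] Let $X$ be the $\ell_2$-sum of all blocks: $\|x\|_X^2=\sum_E\|P_Ex\|_E^2$, where $P_E$ is the coordinate projection onto $E$.
\end{itemize}
}}
\smallskip

The event \eqref{eq:rip} has probability at least $\frac12$ (Appendix~\ref{app:separation}). In a block of level $d$, the definition together with \eqref{eq:parameters} and \eqref{eq:rip} gives
\begin{align}\label{eq:basic}
\|x\|_2\le\|x\|_E\le8R_d\|x\|_2,\qquad \|e_a\|_E=1,\qquad \|\varphi_j\|_E\ge R_d\sqrt d .
\end{align}
In particular $X\subseteq\ell_2$ and $\|x\|_2\le\|x\|_X$.

\subsection{Key Techniques}

\subsubsection{Splitting the Measurements}
On the span of a few vectors, only one set of $s_d$ measurements matters. All other measurements contribute a small error.

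\begin{lemma}\label{lem:split}
Let $E$ be a block of level $d$, let $y_1,\ldots,y_k\in E$, and put $h=(\sum_a\|y_a\|_2^2)^{1/2}$. There are a set $S$ of size $s_d$ and vectors $w_1,\ldots,w_{N_d}$ in the Euclidean unit ball of $\R^k$ such that, for every $z\in\R^k$ and $y=\sum_az_ay_a$,
\[
\|y\|_E\le\max\Big\{\|y\|_2,\ R_d\|\Phi_Sy\|_p+8h\,d^{-\eta/2}\max_j|\langle w_j,z\rangle|\Big\}.
\]
\end{lemma}

\begin{corollary}\label{cor:moments}
Let $E$ be a block of level $d$. Suppose that a random vector $z\in\R^k$ satisfies
\[
(\E|\langle w,z\rangle|^p)^{1/p}\le\kappa,
\qquad
\E\max_{j\le N_d}\langle w_j,z\rangle^2\le\lambda^2d^\eta
\]
for all $w,w_1,\ldots,w_{N_d}$ in the Euclidean unit ball. Then, for all $y_1,\ldots,y_k\in E$,
\[
\E\Big\|\sum_az_ay_a\Big\|_E^2\le(2\kappa+8\lambda)^2\sum_a\|y_a\|_E^2 .
\]
In particular, every block has type 2 with constant $2\sqrt p+20$.
\end{corollary}

\subsubsection{Sampling of Sign Vectors}
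An inequality that holds on average over all signs also holds over a large enough sample, provided that the space is fixed in advance.

\begin{lemma}\label{lem:sampling}
Let $V$ be an $m$-dimensional normed space and let $r,B\ge1$. For each $\varepsilon\in\{\pm1\}^d$ let $q_\varepsilon$ be a seminorm on $V$. Assume that $q_\varepsilon(v)\le\sqrt d\,\|v\|$ and $(\E\,q_\varepsilon(v)^r)^{1/r}\le B\|v\|$ for all $v$. If $\varphi_1,\ldots,\varphi_N$ are independent uniform sign vectors, then with probability at least $1-5^m\exp(-2N/d^r)$,
\[
\Big(\frac1N\sum_jq_{\varphi_j}(v)^r\Big)^{1/r}\le4B\|v\|\qquad\text{for all }v\in V .
\]
\end{lemma}

\subsubsection{Linearization on a Grid}
In a block $E$ of level $d$ consider the grid
\[
G_E=\{0,1,\ldots,4d^2\}^d\subset E,\qquad |G_E|\le d^{3d}.
\]

\begin{lemma}\label{lem:linear}
Suppose that $G_E$ embeds into a normed space $Y$ with distortion $\alpha\le R_d$. Then there is a linear map $T:\R^d\to Y$ such that
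\[
\max_a\|Te_a\|_Y\le\alpha,
\qquad
\frac1{N_d}\sum_j\|T\varphi_j\|_Y\ge\frac{R_d\sqrt d}{4},
\]
where the $\varphi_j$ are the sign vectors of $E$.
\end{lemma}

\subsection{Bounds on the Dimension}

For a block $E$ of level $d$ and a normed space $Y$, let $\tau_E(Y)$ be the least $\tau$ such that
\begin{align}\label{eq:sampled}
\frac1{N_d}\sum_j\|T\varphi_j\|_Y^2\le\tau^2\sum_{a=1}^d\|Te_a\|_Y^2
\qquad\text{for all linear }T:\R^d\to Y .
\end{align}
The identity map shows that $\tau_E(E)\ge R_d$. The next lemma says that no other block comes close.

\begin{lemma}[Separation]\label{lem:separation}
Let $A=8\sqrt p+80$. With positive probability, $\tau_E(E')\le A$ holds simultaneously for all pairs of distinct blocks $E,E'$, of any levels.
\end{lemma}

We fix such an outcome from now on. Inequality \eqref{eq:sampled} can be summed over blocks. Combining this with Lemma~\ref{lem:linear} gives the basic estimate.

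\begin{proposition}\label{prop:dimension}
If $n\ge2$, $\alpha\ge1$ and $d\ge d_0$ satisfy $K_d\ge n$ and $R_d\ge6A\alpha$, then $\kk_n^\alpha(X)\ge n\,d^{-4d}$.
\end{proposition}

By the usual measures, the space is nevertheless well behaved.

\begin{lemma}\label{lem:geometry}
The space $X$ has type 2, has cotype $q$ for every $q>p$, and admits an equivalent uniformly convex norm.
\end{lemma}

Our main result follows by choosing $d$.

\begin{theorem}[Near-Linear Dimension]\label{thm:main}
Let $q>2$ and $\beta>\frac{2q}{q-2}$. There are a separable uniformly convex Banach space $X$ of type 2 and cotype $q$, and a constant $C$, such that
\[
\kk_n^\alpha(X)\ge n\cdot\exp\left(-C\alpha^{\beta}-C(\log\log n)^{C}\right)
\qquad\text{for all }n\ge3,\ \alpha\ge1 .
\]
In particular, $\kk_n^\alpha(X)=n^{1-o(1)}$ whenever $\alpha=o((\log n)^{1/\beta})$.
\end{theorem}

Taking $q$ large brings $\beta$ as close to $2$ as we wish. At the other end, $q$ may be arbitrarily close to $2$. A finite cap $\rho$ gives a space isomorphic to $\ell_2$.

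\begin{theorem}[Threshold]\label{thm:renorm}
For every $\beta>2$ there is a constant $C$ with the following property. For every $D\ge1$ there is a space $X_D=(\ell_2,\|\cdot\|)$, with $\|x\|_2\le\|x\|\le D\|x\|_2$, such that for all $n\ge3$
\begin{align*}
\kk_n^{\alpha}(X_D)&\ge n\cdot\exp\left(-C\alpha^{\beta}-C(\log\log n)^{C}\right)
&&\text{if }1\le\alpha\le D/C,\\
\kk_n^{\alpha}(X_D)&\le C\log n &&\text{if }\alpha\ge2D .
\end{align*}
\end{theorem}

\begin{theorem}[Universal Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that every infinite-dimensional Banach space $Y$ satisfies
\[
\kk_n^\alpha(Y)\le C\left(n\,e^{-\alpha/C}+\log n\right)
\qquad\text{for all }n\ge2,\ \alpha\ge1 .
\]
\end{theorem}

\subsection{Discussion}

\begin{remark}[Only Local Distances Are Used]
The proof of Proposition~\ref{prop:dimension} never compares points from different grids. For constant $\alpha$, the lower bound therefore holds even if each point has to keep its distances to only $\exp((\log\log n)^{O(1)})$ other points on average.
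\end{remark}

\begin{remark}[The Space Must Not Be Universal]
A space that contains every $\ell_\infty^k$ uniformly inherits the upper bound $n^{O(1/\alpha)}$ from~\cite{Matousek}. Adding more norms to $X$ can thus make dimension reduction easier. This is why Lemma~\ref{lem:separation} has to cover blocks of arbitrarily high level.
\end{remark}

\begin{remark}[What Is Not Settled]
The space is built for the purpose by a probabilistic argument, and the method gives no new bound for $\ell_1$ or the nuclear norm. We do not know whether $\kk_n^\alpha(X)$ can be of order exactly $n$ for every fixed $\alpha$. The correct power of $\alpha$ in \eqref{eq:main} is also undetermined: by Theorems~\ref{thm:main} and~\ref{thm:upper}, the infimum of the admissible $\beta$ lies between $1$ and $2$.
\end{remark}

\section{Comparison with Prior Bounds}

Table~\ref{tab:comparison} lists the bounds for a large fixed distortion $\alpha$ as $n\to\infty$.

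\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
\textbf{Space} & \textbf{Uniformly convex} & $\kk_n^\alpha$ & \textbf{Source}\\
\midrule
$\ell_2$ & yes & $O(\log n)$ & \cite{JL}\\
$L_p$, $1<p<\infty$ & yes & $n^{o(1)}$ & \cite{OpenAI}\\
$\ell_1$ & no & $\ge n^{c/\alpha^2}$ & \cite{BC,LeeNaor}\\
nuclear norm & no & $\ge n^{c/\alpha^2}$ & \cite{NPS}\\
$\ell_\infty$ & no & $n^{\Theta(1/\alpha)}$ & \cite{Matousek}\\
$X$ & yes & $n^{1-o(1)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The dimension reduction modulus at large constant distortion}
\label{tab:comparison}
\end{table}

\section{Conclusions}

For general norms, the trivial bound $n-1$ is optimal up to a factor $n^{o(1)}$ at every constant distortion. Uniform convexity, type 2 and cotype close to 2 do not change this. Any positive theorem that goes beyond $L_p$ must therefore use finer structure. Banach lattices and Schatten classes are natural cases to examine next.

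\appendix

\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:renorm}}

Suppose that $p$ and $\eta$ satisfy $1/(\gamma-\eta)<\beta$, and let $6A\alpha\le\rho$. Put
\[
d=\left\lceil\max\left\{d_0,\ (6A\alpha)^{1/(\gamma-\eta)},\ (2\log\log n)^{1/\eta^2}\right\}\right\rceil .
\]
Then $R_d\ge6A\alpha$ and $K_d\ge n$. Also $4d\log d\le C\alpha^\beta+C(\log\log n)^C$, where $C$ depends only on $p,\eta,\beta$. Proposition~\ref{prop:dimension} therefore gives \eqref{eq:main} for the space of Section~\ref{sec:construction}.

For Theorem~\ref{thm:main}, choose $p\in(2,q)$ with $1/\gamma=\frac{2p}{p-2}<\beta$. Then choose $\eta$ small and $\rho=\infty$. By Lemma~\ref{lem:geometry}, $X$ has type 2 and cotype $q$, and it has a uniformly convex renorming $X'$. Type and cotype are unchanged by renorming. If the identity $X\to X'$ has distortion $c$, then $\kk_n^\alpha(X')\ge\kk_n^{c^2\alpha}(X)$. So $X'$ satisfies \eqref{eq:main} with a larger constant.

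For Theorem~\ref{thm:renorm}, choose $p$ large and $\eta$ small. If $D\ge8$, let $X_D$ be the space with $\rho=D/8$. The norm comparison follows from \eqref{eq:basic}, and \eqref{eq:main} holds for $\alpha\le D/(48A)$. If $D<8$, take $X_D=\ell_2$; the first claim is then vacuous for $C\ge48A$.

For the second claim, pass to the Euclidean norm at distortion $D$ and apply~\cite{JL} with distortion $\sqrt2$. By Dvoretzky's theorem~\cite{Dvoretzky}, every infinite-dimensional Banach space contains, for every $k$, a subspace $\sqrt2$-isomorphic to $\ell_2^k$. We map into such a subspace of $X_D$. \qed

\subsection{Proof of Proposition~\ref{prop:dimension}}

Write $R=R_d$, $N=N_d$ and $K=\lfloor n\,d^{-3d}\rfloor$. If $K=0$, the claim follows from $\kk_n^\alpha(X)\ge1$. Otherwise $K\ge\frac12n\,d^{-3d}$. Choose $K$ blocks of level $d$, which is possible since $K\le n\le K_d$. The union of their grids has at most $n$ points. Add arbitrary points to get exactly $n$.

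Suppose that this set embeds with distortion $\alpha$ into a $k$-dimensional subspace $Y\subseteq X$. Fix one chosen block $E$, with sign vectors $\varphi_j$. Let $T:\R^d\to Y$ be given by Lemma~\ref{lem:linear}. Applying Lemma~\ref{lem:separation} to each map $P_{E'}T$ with $E'\ne E$ gives
\[
\sum_{E'\ne E}\frac1N\sum_j\|P_{E'}T\varphi_j\|_{E'}^2
\le A^2\sum_a\sum_{E'\ne E}\|P_{E'}Te_a\|_{E'}^2
\le A^2\alpha^2d\le\frac{R^2d}{36}.
\]
On the other hand, $\frac1N\sum_j\|T\varphi_j\|_X^2\ge R^2d/16$ by Lemma~\ref{lem:linear} and the Cauchy--Schwarz inequality. Since $\frac1{16}-\frac1{36}>\frac1{36}$, some $v=T\varphi_j\in Y$ satisfies $\|P_Ev\|_E\ge R\sqrt d/6$. By \eqref{eq:basic},
\[
\|P_Ev\|_2\ge\frac{\sqrt d}{48},
\qquad\text{while}\qquad
\|v\|_2\le\|v\|_X\le\alpha d\le d^{3/2}.
\]
So the restriction of $P_E$ to $Y$ has Euclidean operator norm at least $1/(48d)$.

Let $v_1,\ldots,v_k$ be a basis of $Y$ that is orthonormal in $\ell_2$. The Hilbert--Schmidt norm dominates the operator norm, so $\sum_i\|P_Ev_i\|_2^2\ge(48d)^{-2}$ for each of the $K$ chosen blocks. The blocks occupy disjoint sets of coordinates, and therefore
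\[
k=\sum_i\|v_i\|_2^2\ge\frac{K}{(48d)^2}\ge\frac{n}{4608\,d^{3d+2}}\ge n\,d^{-4d},
\]
where the last step uses $d\ge16$. \qed

\subsection{Proof of Lemma~\ref{lem:split} and Corollary~\ref{cor:moments}}

Write $s=s_d$ and $R=R_d$. We may assume $h>0$. Define $u_j\in\R^k$ by $u_{j,a}=(\Phi y_a)_j$, so that $(\Phi y)_j=\langle u_j,z\rangle$. Let $S$ consist of $s$ indices with the largest values of $\|u_j\|_2$. By \eqref{eq:rip},
\[
\sum_{j\in S}\|u_j\|_2^2=\sum_a\|\Phi_Sy_a\|_2^2\le64h^2 .
\]
Hence $\|u_j\|_2\le8h/\sqrt s$ for $j\notin S$. Put $w_j=\sqrt s\,u_j/(8h)$ for $j\notin S$, and $w_j=0$ for $j\in S$. For any set $S'$ of size $s$, splitting $S'$ into $S'\cap S$ and $S'\setminus S$ gives
\[
\|\Phi_{S'}y\|_p\le\|\Phi_Sy\|_p+8h\,s^{1/p-1/2}\max_j|\langle w_j,z\rangle| .
\]
Multiplying by $R$ and using \eqref{eq:parameters} proves the lemma.

For the corollary, put $\sigma^2=\sum_a\|y_a\|_E^2$, so that $h\le\sigma$. We bound the three terms of the lemma in $L_2$. The moment assumption, applied to each coordinate of $y$, gives $\E\|y\|_2^2\le\kappa^2h^2$. Next, by the same assumption and the triangle inequality in $\ell_{p/2}$,
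\begin{align*}
\E\|\Phi_Sy\|_p^2
&\le\Big(\sum_{j\in S}\E|\langle u_j,z\rangle|^p\Big)^{2/p}
\le\kappa^2\Big(\sum_{j\in S}\Big(\sum_au_{j,a}^2\Big)^{p/2}\Big)^{2/p}\\
&\le\kappa^2\sum_a\|\Phi_Sy_a\|_p^2\le\frac{\kappa^2\sigma^2}{R^2}.
\end{align*}
The last term of the lemma has $L_2$ norm at most $8\lambda h$. Adding the three bounds gives $(2\kappa+8\lambda)\sigma$.

For uniform signs we may take $\kappa=\sqrt p$ by \eqref{eq:khintchine}. Jensen's inequality and \eqref{eq:khintchine} also give
\[
\E\max_j\langle w_j,\varepsilon\rangle^2\le4\log(\sqrt2N_d)\le6d^\eta .
\]
So we may take $\lambda=\sqrt6$, and $8\sqrt6<20$. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

The function $Q(v)=(\frac1N\sum_jq_{\varphi_j}(v)^r)^{1/r}$ is a seminorm. For fixed $v$ in the unit ball, the variables $q_{\varphi_j}(v)^r$ lie in $[0,d^{r/2}]$ and have mean at most $B^r$. By Hoeffding's inequality, $Q(v)^r\le B^r+1\le(2B)^r$ except with probability $\exp(-2N/d^r)$.

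Take a union bound over a $\frac12$-net of the unit ball of size at most $5^m$. On the resulting event, the maximum $M$ of $Q$ over the ball satisfies $M\le2B+M/2$. Hence $M\le4B$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

Write $R=R_d$ and $m=4d^2$, and let $f:G_E\to Y$ satisfy \eqref{eq:distortion}. Extend $f$ to $F:Q\to Y$, where $Q=[0,m]^d$, by multilinear interpolation on each unit cell. The map $F$ is continuous, and it is smooth inside each cell. There, $\partial_aF$ is a convex combination of differences $f(x+e_a)-f(x)$. Since $\|e_a\|_E=1$,
\begin{align}\label{eq:partials}
\|DF(t)\,e_a\|_Y\le\alpha .
\end{align}
Changing one coordinate at a time, we also get $\|F(t)-f(\lfloor t\rfloor)\|_Y\le\alpha d$.

Let $Q'=[d,m-d]^d$ and fix one of the vectors $\varphi=\varphi_j$. For $t\in Q'$, the segment from $t$ to $t+d\varphi$ lies in $Q$, and $\lfloor t+d\varphi\rfloor=\lfloor t\rfloor+d\varphi$. By \eqref{eq:basic}, $\alpha\le R$ and $d\ge16$,
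\[
\|F(t+d\varphi)-F(t)\|_Y\ge d\,\|\varphi\|_E-2\alpha d\ge\frac{dR\sqrt d}{2}.
\]
All coordinates of $\varphi$ are non-zero, so the segment meets the cell boundaries in finitely many points. Thus the left side is at most $\int_0^d\|DF(t+u\varphi)\varphi\|_Y\,\mathrm{d}u$. Integrate over $t\in Q'$, use $Q'+u\varphi\subseteq Q$, and divide by $d$:
\[
\int_Q\|DF(t)\varphi\|_Y\,\mathrm{d}t\ge\operatorname{vol}(Q')\,\frac{R\sqrt d}{2}
\ge\operatorname{vol}(Q)\,\frac{R\sqrt d}{4}.
\]
Here we used $\operatorname{vol}(Q')/\operatorname{vol}(Q)=(1-\frac1{2d})^d\ge\frac12$.

Now average over $j$. Some point $t$ in the interior of a cell satisfies $\frac1{N_d}\sum_j\|DF(t)\varphi_j\|_Y\ge R\sqrt d/4$. By \eqref{eq:partials}, the map $T=DF(t)$ has both required properties. \qed

\subsection{Proof of Lemma~\ref{lem:separation}}\label{app:separation}

\paragraph{The conditioning.}
First let the signs be uniform and unconditioned, and write $s=s_d$. Fix $S$ and unit vectors $u\in\R^s$, $v\in\R^d$. Hoeffding's inequality gives $\Pr[\langle\Phi_Sv,u\rangle>4]\le e^{-8d}$. The operator norm of $\Phi_S$ is at most twice the maximum of $\langle\Phi_Sv,u\rangle$ over $\frac14$-nets of the two spheres. There are at most $9^{s+d}\le81^d$ pairs of net points and at most $N_d^s\le e^{2d}$ sets $S$. So \eqref{eq:rip} fails with probability at most $(81e^{-6})^d\le\frac12$. Consequently, conditioning on \eqref{eq:rip} at most doubles the probability of any event.

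\paragraph{Blocks of much higher level.}
Fix a block $E$ of level $d$. Apply Lemma~\ref{lem:sampling} with $V=\ell_2^d$, $q_\varepsilon(w)=|\langle w,\varepsilon\rangle|$, $r=p$ and $B=\sqrt p$. Except with probability $2\cdot5^d\exp(-2N_d/d^p)$, the sign vectors of $E$ satisfy
\begin{align}\label{eq:empirical}
\Big(\frac1{N_d}\sum_j|\langle w,\varphi_j\rangle|^p\Big)^{1/p}\le4\sqrt p\,\|w\|_2
\qquad\text{for all }w\in\R^d .
\end{align}
Assume \eqref{eq:empirical}, and let $E'$ be any block of level $d'\ge d^{1/\eta}$. Apply Corollary~\ref{cor:moments} in $E'$, with $z=\varphi_j$ for a uniformly random index $j$. We may take $\kappa=4\sqrt p$. We may also take $\lambda=1$, because $\langle w,z\rangle^2\le d\le(d')^\eta$ whenever $\|w\|_2\le1$. Hence $\tau_E(E')\le8\sqrt p+8\le A$. The single event \eqref{eq:empirical} thus handles all such $E'$.

\paragraph{The remaining blocks.}
Let $E'\ne E$ have level $d'<d^{1/\eta}$. Fix its sign vectors, which are independent of those of $E$. Let $V$ be the space of tuples $(y_1,\ldots,y_d)$ in $E'$, with norm $(\sum_a\|y_a\|_{E'}^2)^{1/2}$, and put $q_\varepsilon(y)=\|\sum_a\varepsilon_ay_a\|_{E'}$. By Corollary~\ref{cor:moments}, Lemma~\ref{lem:sampling} applies with $r=2$ and $B=2\sqrt p+20$. So $\tau_E(E')\le4B=A$, except with probability $2\cdot5^{dd'}\exp(-2N_d/d^2)$.

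\paragraph{The union bound.}
Put $L_d=\exp(d^\eta/2)$. Then $2N_d\ge L_d^2$, and $K_{d'}\le e^{L_d}$ for all $d'\le d^{1/\eta}$, including $d'=d$. The total failure probability is at most
\[
\sum_{d\ge d_0}2\,e^{L_d}\left(1+d^{1/\eta}e^{L_d}\right)5^{d^{1+1/\eta}}\exp\left(-L_d^2/d^p\right).
\]
Since $L_d$ grows faster than any power of $d$, the series converges. It is smaller than $1$ once $d_0=d_0(p,\eta)$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

The type 2 inequality of Corollary~\ref{cor:moments} can be summed over the blocks, so $X$ has type 2.

Let $W$ be the $\ell_2$-sum of countably many copies of $\ell_2\oplus_2\ell_p$. This space has cotype $p$ and is uniformly convex~\cite{Day}. For $k\ge1$, let $X^{(k)}$ be the sum of the blocks whose level satisfies $d^\eta\ge k$. It has finite codimension in $X$. We claim that
\begin{align}\label{eq:local}
\begin{gathered}
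\text{every subspace }Y\subseteq X^{(k)}\text{ with }\dim Y\le k\\
\text{is 12-isomorphic to a subspace of }W .
\end{gathered}
\end{align}
For each block $E$ of $X^{(k)}$, apply Lemma~\ref{lem:split} to a Euclidean orthonormal basis of $P_EY$. Then $h\le\sqrt k\le d^{\eta/2}$ and $\|z\|_2=\|y\|_2$. We obtain a set $S$ such that all $y\in P_EY$ satisfy
\[
\max\{\|y\|_2,\,R_d\|\Phi_Sy\|_p\}\le\|y\|_E\le8\|y\|_2+R_d\|\Phi_Sy\|_p .
\]
So $\|y\|_E$ lies between $1/\sqrt2$ and $\sqrt{65}$ times the norm of $(y,R_d\Phi_Sy)$ in $\ell_2\oplus_2\ell_p$. Summing over the blocks proves \eqref{eq:local}, as $\sqrt{130}<12$.

\paragraph{Cotype.}
Let $q_X\in[2,\infty]$ be the infimum of the cotypes of $X$. It is the same for each $X^{(k)}$. By the Maurey--Pisier theorem~\cite{MaureyPisier}, an infinite-dimensional space with this infimum contains a 2-isomorphic copy of $\ell_{q_X}^k$ for every $k$. By \eqref{eq:local}, $W$ then contains 24-isomorphic copies of all these spaces. Since $W$ has cotype $p$, this forces $q_X\le p$.

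\paragraph{Uniform convexity.}
Call points $x_1,\ldots,x_k$ of the unit ball a {\em $(k,\theta)$-chain} if, for each $i<k$, the convex hulls of $\{x_1,\ldots,x_i\}$ and $\{x_{i+1},\ldots,x_k\}$ are at distance at least $\theta$. We use two classical theorems.
\begin{itemize}
\item James~\cite{James}: in a superreflexive space, for every $\theta>0$ there is a $k$ with no $(k,\theta)$-chain. A space that is not superreflexive has $(k,\theta)$-chains for all $k$ and all $\theta<1$.
\item Enflo~\cite{Enflo}: a space is superreflexive if and only if it has an equivalent uniformly convex norm.
\end{itemize}
Choose $k$ such that $W$ has no $(k,\frac1{24})$-chain. By \eqref{eq:local}, $X^{(k)}$ has no $(k,\frac12)$-chain, so it is superreflexive. Adding a finite-dimensional summand preserves superreflexivity. Hence $X$ has an equivalent uniformly convex norm. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

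As in~\cite{CMM}, we handle long distances through a small hitting set, and short distances by a truncated form of Bourgain's embedding~\cite{BourgainEmb}.

Let $M\subset Y$ have $n$ points, and let $J$ be an integer with $2\le J\le\log_2n$. All balls are taken in $M$. Let $r_j(x)$ be the least radius of a closed ball around $x$ with at least $2^j$ points. Each $r_j$ is 1-Lipschitz. For distinct $x,x'\in M$ we write
\[
\delta=\|x-x'\|,\qquad r=\max\{r_J(x),r_J(x')\}.
\]

\paragraph{Long distances.}
Scan $M$ in order of non-decreasing $r_J$. Keep $x$ if its closed ball of radius $r_J(x)$ is disjoint from the balls kept earlier. The set $Z$ of kept points has size at most $n2^{-J}$. Every $y\in M$ has a point $z(y)\in Z$ with $\|y-z(y)\|\le2r_J(y)$. Define
\[
a_x(y)=\Big(1-\frac{\|x-y\|}{r_J(x)}\Big)_+,\qquad
W_x=\sum_ya_x(y)^J\ge1,\qquad
\mu_x=\frac{a_x^J}{W_x},
\]
and let $g(x)=\sum_y\mu_x(y)\,z(y)\in\operatorname{span}Z$.

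If $a_x(y)>0$, then $r_J(y)\le2r_J(x)$, and so $\|z(y)-x\|\le5r_J(x)$. Hence $\|g(x)-x\|\le5r_J(x)$, which gives
\begin{align}\label{eq:long}
\delta-10r\le\|g(x)-g(x')\|\le\delta+10r .
\end{align}

We claim that $g$ is $144J$-Lipschitz. For $\delta\ge r$ this follows from \eqref{eq:long}, so let $\delta<r$. The function $(r_J(x)-\|x-y\|)_+$ is 2-Lipschitz in $x$ and at most $r_J(x)$. It follows that $|a_x(y)-a_{x'}(y)|\le3\delta/r$. The support of $a_x$ has fewer than $2^J$ points, so H\"older's inequality gives $\sum_ya_x(y)^{J-1}\le2W_x^{1-1/J}\le2W_x$. By the mean value theorem,
\[
\|a_x^J-a_{x'}^J\|_1\le\frac{6J\delta}{r}(W_x+W_{x'}),
\]
and therefore
\[
\|\mu_x-\mu_{x'}\|_1\le\frac{2\,\|a_x^J-a_{x'}^J\|_1}{\max\{W_x,W_{x'}\}}\le\frac{24J\delta}{r}.
\]
Now $g(x)-g(x')=\sum_y(\mu_x(y)-\mu_{x'}(y))(z(y)-x)$. Every $z(y)$ with a non-zero coefficient lies within $6r$ of $x$, and the claim follows.

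\paragraph{Short distances.}
Pick $j\in\{1,\ldots,J\}$ uniformly. Let $U$ contain each point of $M$ independently with probability $2^{-j}$. Put $h(x)=\min\{\operatorname{dist}(x,U),\operatorname{diam}M\}$. This is a 1-Lipschitz map from $M$ into $L_2$.

Let $t_j=\min\{\delta/2,\max\{r_j(x),r_j(x')\}\}$, so that $t_0=0$. Suppose that $t_j>t_{j-1}$. Then the open ball of radius $t_j$ around one of $x,x'$ has fewer than $2^j$ points. The closed ball of radius $t_{j-1}$ around the other has at least $2^{j-1}$ points. These balls are disjoint. Given $j$, the set $U$ misses the first and meets the second with probability at least $\frac14(1-e^{-1/2})\ge\frac1{12}$. On this event, $|h(x)-h(x')|\ge t_j-t_{j-1}$. Averaging over $j$ gives
\begin{align}\label{eq:short}
\|h(x)-h(x')\|_{L_2}\ge\frac{\min\{\delta/2,\,r\}}{12J}.
\end{align}

\paragraph{Assembling the embedding.}
Use \eqref{eq:long} if $r\le\delta/20$, and \eqref{eq:short} otherwise. This shows that $x\mapsto(g(x),Jh(x))$ has distortion $O(J)$ as a map into $(\operatorname{span}Z)\oplus_\infty L_2$. By~\cite{JL}, we may replace $L_2$ by $\ell_2^k$ with $k=O(\log n)$.

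Take norming functionals for a finite $\frac12$-net of the unit sphere of $\operatorname{span}Z$, and let $Y_0\subseteq Y$ be their common kernel. For $u\in\operatorname{span}Z$ and $v\in Y_0$ we have $\|u+v\|\ge\|u\|/2$, and hence $\|u+v\|\ge\frac13\max\{\|u\|,\|v\|\}$. The space $Y_0$ is infinite-dimensional, so it contains a 2-isomorphic copy of $\ell_2^k$~\cite{Dvoretzky}. Thus, for an absolute constant $C_1$,
\[
\kk_n^{C_1J}(Y)\le n2^{-J}+C_1\log n .
\]
Take $J=\lfloor\min\{\alpha/C_1,\log_2n\}\rfloor$. If this is less than $2$, the trivial bound $n-1$ suffices. \qed

\begin{thebibliography}{99}

\bibitem{ACNN} A. Andoni, M. Charikar, O. Neiman, H. L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. FOCS, 2011.

\bibitem{BourgainEmb} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math. 52, 1985.

\bibitem{BourgainDisc} J. Bourgain. Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. Lecture Notes in Math. 1267, 1987.

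\bibitem{BC} B. Brinkman, M. Charikar. On the impossibility of dimension reduction in $\ell_1$. J. ACM 52(5), 2005.

\bibitem{CMM} M. Charikar, K. Makarychev, Y. Makarychev. Local global tradeoffs in metric embeddings. SIAM J. Comput. 39(6), 2010.

\bibitem{Day} M. M. Day. Some more uniformly convex spaces. Bull. Amer. Math. Soc. 47, 1941.

\bibitem{Dvoretzky} A. Dvoretzky. Some results on convex bodies and Banach spaces. Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961.

\bibitem{Enflo} P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. Israel J. Math. 13, 1972.

\bibitem{FKL} C. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. NeurIPS, 2018.

\bibitem{GNS} O. Giladi, A. Naor, G. Schechtman. Bourgain's discretization theorem. Ann. Fac. Sci. Toulouse Math. 21, 2012.

\bibitem{Gluskin} E. D. Gluskin. The diameter of the Minkowski compactum is roughly equal to $n$. Funct. Anal. Appl. 15, 1981.

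\bibitem{Jagadeesan} M. Jagadeesan. Understanding sparse JL for feature hashing. NeurIPS, 2019.

\bibitem{Jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem{James} R. C. James. Some self-dual properties of normed linear spaces. Ann. of Math. Studies 69, 1972.

\bibitem{JL} W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

\bibitem{JohnsonNaor} W. B. Johnson, A. Naor. The Johnson--Lindenstrauss lemma almost characterizes Hilbert space, but not quite. Discrete Comput. Geom. 43, 2010.

\bibitem{KaneNelson} D. M. Kane, J. Nelson. Sparser Johnson--Lindenstrauss transforms. J. ACM 61(1), 2014.

\bibitem{LarsenNelson} K. G. Larsen, J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. FOCS, 2017.

\bibitem{LeeNaor} J. R. Lee, A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. Geom. Funct. Anal. 14(4), 2004.

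\bibitem{Matousek} J. Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. Israel J. Math. 93, 1996.

\bibitem{MaureyPisier} B. Maurey, G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. 58, 1976.

\bibitem{Naor} A. Naor. Metric dimension reduction: a snapshot of the Ribe program. Proc. ICM, 2018. arXiv:1809.02376.

\bibitem{NPS} A. Naor, G. Pisier, G. Schechtman. Impossibility of dimension reduction in the nuclear norm. Discrete Comput. Geom. 63, 2020.

\bibitem{NaorRen} A. Naor, K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.

\bibitem{OpenAI} OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{Pisier} G. Pisier. On the metric entropy of the Banach--Mazur compactum. Mathematika 61, 2015.

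\bibitem{Regev} O. Regev. Entropy-based bounds on dimension reduction in $L_1$. Israel J. Math. 195, 2013.

\bibitem{Schechtman} G. Schechtman. More on embedding subspaces of $L_p$ in $\ell_r^n$. Compositio Math. 61, 1987.

\bibitem{STT} M. Skorski, A. Temperoni, M. Theobald. Robust and provable guarantees for sparse random embeddings. arXiv:2202.10815, 2022.

\end{thebibliography}

\end{document}
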